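\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\normop}[1]{\norm{#1}_{\textup{op}}}
\newcommand{\normf}[1]{\norm{#1}_{\textup{F}}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\md}{\mathbf{D}}
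\newcommand{\mf}{\mathbf{F}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mo}{\mathbf{O}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\tU}{\widetilde{\mathbf{U}}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mzero}{\mathbf{0}}
\newcommand{\Est}{\mathsf{EstimateKF}}
\newcommand{\Pack}{\mathsf{PackKF}}
\newcommand{\Power}{\mathsf{Power}}
\newcommand{\Append}{\mathsf{Append}}

\title{Estimating and Optimizing Ky Fan Norms\\ with $k^{1/3}$ Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ky Fan $k$-norm, the sum of the $k$ largest eigenvalues of a positive semidefinite matrix, is the potential function behind the fast list-decodable mean estimators of \cite{CMY20,DKK20}. Both handle it through a $k$-PCA, which costs at least $k$ matrix-vector products. We ask how much of this cost is inherent, and show that the answer is its cube root: for $k^{-1/4}\le\eps\le\frac14$, a $(1\pm\eps)$-approximation of the norm takes $\widetilde\Theta(k^{1/3}\eps^{-2/3})$ products.\footnote{The tilde hides polylogarithmic factors in the dimensions, $\eps^{-1}$, and the inverse failure probability.} The lower bound holds against all adaptive randomized algorithms. We also show that optimizing the norm has the same dependence on $k$ as evaluating it. We give a width-independent solver for Ky Fan packing semidefinite programs whose iteration count does not depend on $k$, and whose runtime is $\tO(k^{1/3}\textup{poly}(\eps^{-1}))$ times the input size. The best previous overhead we know of is $k^3$.

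Our lower bound uses a new technique. After a tiny random perturbation of the input, every vector that an $m$-query algorithm can reach is computed by a program of $\tO(m^2)$ bits. A union bound over these programs, combined with subharmonicity, shows that a block of eigenvalues of negligible trace hides everything about the rest of the spectrum except its first few moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Ky Fan $k$-norm $\norm{\ma}_k$, the sum of the $k$ largest eigenvalues of a positive semidefinite (PSD) matrix $\ma\in\R^{d\times d}$, has become a basic tool in robust statistics when most of the data are outliers. If only a $\frac1k$ fraction of the points can be trusted, then about $k$ large eigenvalues of the empirical covariance may come from legitimate clusters, and the operator norm no longer measures progress. For this reason, \cite{CMY20} reduce list-decodable mean estimation to packing semidefinite programs (SDPs) with a Ky Fan constraint, and \cite{DKK20} drive their filter by a Ky Fan version of matrix multiplicative weights. A Ky Fan program is also the main step in the clustering algorithm of \cite{DKLP23}.

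The first two of these works pay for the norm in two ways. First, every iteration computes a $k$-PCA, at a cost of at least $k$ matrix-vector products. Second, their progress depends on the top of the spectrum being flat. The regret bound of \cite{DKK20} contains the term $k\normop{\ma}$, which can be $k$ times larger than $\norm{\ma}_k$. They avoid this loss by setting aside eigenvectors whenever $\lambda_1\gg\lambda_k$, a device specific to their estimation problem. The general-purpose solver of \cite{CMY20} takes $\tO(k^2)$ iterations.

It is not clear that either cost belongs to the norm. A multiplicative weights method needs a value and a vector of scores, and has no use for the eigenvectors themselves. At the two extremes $k=1$ (the operator norm) and $k=d$ (the trace), logarithmically many products give a constant-factor estimate. In between, \cite{MNS18} estimate the norm in the time of about $\sqrt k$ products, and we know of no lower bound for adaptive algorithms that grows with $k$. This leads to the following question.
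\[\text{\emph{How much of a $k$-PCA does it take to work with the Ky Fan $k$-norm?}}\]

\subsection{Our results}

We answer this question up to logarithmic factors. Our first result concerns evaluating the norm.

\begin{theorem}[informal, cf.\ Theorems~\ref{thm:est} and~\ref{thm:lower}]\label{thm:inf1}
Let $d\ge22k$ and $k^{-1/4}\le\eps\le\frac14$. The number of matrix-vector products necessary and sufficient to estimate $\norm{\ma}_k$ within a factor $1\pm\eps$, for PSD $\ma\in\R^{d\times d}$, is
\[\widetilde\Theta\left(k^{1/3}\eps^{-2/3}\right).\]
\end{theorem}

The lower bound is our main technical contribution. It applies to adaptive randomized algorithms with exact real arithmetic and unlimited computation. For constant $\eps$, it persists when the algorithm may multiply by a factor $\mm$ with $\ma=\mm^\top\mm$, which is how covariance matrices are usually presented. For indefinite matrices, where the norm sums singular values, the same proof gives the bound $\widetilde\Omega(\sqrt k)$. Thus the exponent of \cite{MNS18} is optimal for general matrices, though not for PSD ones.

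Our second result is that optimizing the norm has the same dependence on $k$. Given PSD matrices $\{\ma_{i\ell}\}_{i\in[n],\ell\in[r]}$ and integers $k_\ell\le k$, the \emph{Ky Fan packing} problem over the simplex $\Delta^n$ is
\begin{equation}\label{eq:pack}
\OPT:=\min_{w\in\Delta^n}\max_{\ell\in[r]}\norm{\cA_\ell(w)}_{k_\ell},\quad\text{where }\cA_\ell(w):=\sum_{i\in[n]}w_i\ma_{i\ell}.
\end{equation}

\begin{theorem}[informal, cf.\ Theorem~\ref{thm:pack}]\label{thm:inf2}
The decision version of \eqref{eq:pack} can be solved within a factor $1+\eps$ in $O(\eps^{-3}\log^2\frac{ndr}{\eps})$ iterations. On inputs of size $\mathcal T$, the total runtime is
\[\tO\left(\mathcal T\cdot k^{1/3}\eps^{-6.5}\right).\]
\end{theorem}

By the accounting in Appendix B of \cite{DKK20}, the solver of \cite{CMY20} has overhead $k^5$, which drops to $k^3$ with the projection step of \cite{DKK20}. Taking $n=r=1$ in Theorem~\ref{thm:inf1} shows that $k^{1/3}$ is optimal among solvers which report the value and access their input through products. In particular, the nearly-linear time solvers known for $k=1$ \cite{PTZ16,ALO16} have no analog of this kind for general $k$.

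As an example, let $\ma_{i1}$ be a multiple of $(X_i-\mu)(X_i-\mu)^\top$ with $k_1=k$, and let $\ma_{i2}=\alpha n\,e_ie_i^\top$ with $k_2=1$. Then \eqref{eq:pack} asks whether an $\alpha$ fraction of the points $X_i$ has small Ky Fan second moment around $\mu$, which is the type of test used in \cite{CMY20,DKLP23}. For constant $\eps$ it now takes time $\tO(ndk^{1/3})$.

Our runtimes are stated in exact arithmetic. The lower bound does not restrict algorithms which read individual entries, and we leave open the complexity for $\eps<k^{-1/4}$.

\subsection{Related work}

\paragraph{Estimating spectral sums.} The closest earlier algorithm is Corollary 14 of \cite{MNS18}, which combines deflation with soft spectral windows. Our estimator follows the same plan. The exponent $\frac13$ comes from balancing outlying eigenvalues against a Chebyshev polynomial, as in the analyses of conjugate gradients in \cite{AL86,SW09}; a similar balance appears in \cite{BCW22}. Deflation is used for variance reduction in \cite{MMMW21}, and for spectral density estimation in \cite{BJM24}.

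\paragraph{Packing SDPs.} Width-independent solvers are known for the operator norm \cite{PTZ16,ALO16} and for odd Schatten norms \cite{JLT20}. Our outer loop follows \cite{You01,PTZ16}, and Lemma~\ref{lem:div} plays the role of the extended Lieb--Thirring inequality of \cite{ALO16}. Smooth surrogates for the top-$k$ norm of vectors are studied in \cite{KMS24}, and soft spectral projectors are used to avoid diagonalization in \cite{Lin23}. List-decodable mean estimation itself has an almost-linear time algorithm with nearly-optimal error which avoids Ky Fan norms \cite{DKK22}. Our subject is the primitive.

\paragraph{Lower bounds.} We know of three main methods for adaptive matrix-vector lower bounds. The first two exploit exact descriptions of spiked Wigner matrices \cite{SER18} and of Wishart matrices \cite{BHSW20}. They hide a few extreme eigenvalues, whereas we must hide $\Omega(k)$ eigenvalues from far fewer than $k$ queries. The third simulates $m$ adaptive queries by a block Krylov method with about $m^2$ products \cite{CDL23,BN23}. That method can deflate far more than $m$ eigenvalues, which is too generous when the cost of deflation determines the answer. We borrow Gaussian conditioning from \cite{SER18}, the use of rotation invariance from \cite{CDL23}, and a change of measure for moment-matching priors from \cite{WY16}. The potential theory we use is classical \cite{Koo88}.

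\subsection{Technical overview}

In this overview $\eps$ is constant and $\norm{\ma}_k\approx1$.

\paragraph{Soft thresholds.} We replace the top-$k$ projector by a smooth step function of $\ma$, which rises from $0$ to $1$ near a threshold $t\approx\frac1k$. At most $j$ eigenvalues exceed $\frac1j$. Once they are removed, the step lies near the end of the interval $[0,\frac1j]$, where a polynomial of degree $\sqrt{k/j}$ resolves it. The total cost $j+\sqrt{k/j}$ is minimized at $j=k^{1/3}$.

\paragraph{A multiplicative divergence bound.} The divergence bound in Section 6.2 of \cite{DKK20} controls updates which are small in operator norm. This is the source of the term $k\normop{\ma}$. Our step function is smooth in the \emph{logarithm} of its argument, so we can control every update $\mb\preceq\eta\ma$, however large its operator norm. These are the updates made by a width-independent solver. We treat the threshold $t$ as one more variable which only increases.

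\paragraph{Hiding a spectrum behind a screen.} For the lower bound, we take two spectra supported in a window at scale $\frac1k$, with different Ky Fan norms but the same first $\textup{polylog}(k)$ moments. To each we add the same \emph{screen} of about $m^2$ eigenvalues, and rotate at random. Every vector available to an $m$-query algorithm then has the form $\sum_sq_s(\ma)\gamma_s$, for Gaussian vectors $\gamma_s$ and a vector polynomial $q$. If $q$ is polynomially bounded on a complex disc around the window, its Taylor series converges quickly there, and the algorithm sees only the matched moments.

The vectors have bounded length, so we would like to conclude that $q$ is small on the screen. This can fail, because $q$ is chosen adaptively and has enough coefficients to cancel the $\gamma_s$. However, a tiny perturbation of the input lets us round all coefficients to $O(\log k)$ bits, leaving $\exp(\tO(m^2))$ candidates for $q$. A union bound then shows that $\log\norm q_2$ is $O(\log k)$ \emph{on average} over the screen. We place the screen at quantiles of harmonic measure as seen from the window, so that this average controls $q$ on the disc. The $2m$ most extreme quantiles can be omitted, and the remaining ones have trace $\tO(m^3/k)$. The screen is therefore negligible when $m\ll k^{1/3}$.

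\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

\textbf{General notation.} We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\log^+x=(\log x)_+$. The probability simplex is $\Delta^n$. A GOE matrix is symmetric, with independent entries distributed as $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it.

\textbf{Matrices.} Matrices are in boldface, eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\dots$, and $\ip{\ma}{\mb}=\Tr(\ma^\top\mb)$. Scalar functions act on symmetric matrices through their eigenvalues. For a matrix, $\norm\cdot_k$ is the sum of the $k$ largest singular values, and $\normop\cdot$ and $\normf\cdot$ are the operator and Frobenius norms. A \emph{product} or \emph{query} returns $\ma v$ exactly for a chosen vector $v$.

\subsection{Useful facts}

\begin{fact}\label{fact:kf}
For PSD $\ma$,
\[\norm{\ma}_k=\max\left\{\ip\my\ma:\mzero\preceq\my\preceq\id,\ \Tr\my\le k\right\}=\min_{s\ge0}\left\{ks+\Tr(\ma-s\id)_+\right\},\]
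and the minimum is attained at $s=\lambda_k(\ma)$.
\end{fact}

\begin{fact}[\cite{MM15}; see Proposition 2 of \cite{DKK20}]\label{fact:power}
For PSD $\ma$, there is an algorithm $\Power(\ma,j)$ which uses $O(j\log\frac d\delta)$ products and returns $\mv\in\R^{d\times j}$ with orthonormal columns. With probability $1-\delta$, it satisfies $\normop{\mv^\top\ma\mv}\ge\frac12\lambda_1(\ma)$ and $\normop{(\id-\mv\mv^\top)\ma(\id-\mv\mv^\top)}\le2\lambda_{j+1}(\ma)$.
\end{fact}

\begin{fact}\label{fact:trace}
For symmetric $\mf$ and $\gamma\sim\mathcal N(0,\id)$, the variable $\gamma^\top\mf\gamma$ has mean $\Tr\mf$ and variance $2\normf\mf^2$. If $\mf$ is PSD, the average of $O(\eps^{-2}\log\frac1\delta)$ independent copies lies in $(1\pm\eps)\Tr\mf$ with probability $1-\delta$.
\end{fact}

\section{Estimating the norm: $\Est$}\label{sec:est}

In Section~\ref{ssec:soft} we define a soft threshold and show how to apply it to a vector; it is used again in Section~\ref{sec:pack}. Section~\ref{ssec:est} then proves the upper bound in Theorem~\ref{thm:inf1}.

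\subsection{Soft thresholds}\label{ssec:soft}

For an accuracy $\eps\le\frac14$ and an integer $p\ge\frac2\eps\log\frac{2d}\eps$, define on $[0,\infty)$
\[h(x):=\frac{x^p}{1+x^p},\qquad g(x):=h(x)^2.\]
The function $g$ increases from $0$ to $1$, and direct calculation gives
\begin{equation}\label{eq:g}
g(1-\eps)\le\frac\eps d,\qquad g(1+\eps)\ge1-\eps,\qquad g(cx)\ge c^{2p}g(x)\ \text{ for all }c\in[0,1].
\end{equation}

\begin{lemma}\label{lem:apply}
Let $\ma$ be PSD with at most $j$ eigenvalues above $\Lambda$, let $0<t\le\frac\Lambda2$, and let $\xi\in(0,1)$. After
\[m=O\left(pj+p\sqrt{\frac\Lambda t}\log\frac p\xi\right)\]
steps of the Lanczos method started at $v$, we can compute a vector $u$ with $\norm{u-h(\ma/t)v}_2\le\xi\norm v_2$, together with $\ma u$. This takes no further products and $O(m(d+p))$ further time.
\end{lemma}
\begin{proof}
We have $h(x)=1-\frac1p\sum_{\omega^p=-1}(1-x/\omega)^{-1}$, and $|1-x/\omega|\ge\sin\frac\pi p\ge\frac2p$ for $x\ge0$. So it suffices to solve $(\id-\ma/z)y=v$ to relative residual $\xi/p$ for each $z=t\omega$. We take the $y$ of least residual in the Krylov space. This is a tridiagonal least squares problem in the Lanczos basis, solvable in time $O(m)$. The residual is at most $\norm{P(\ma)v}_2$ for every polynomial $P$ of degree at most $m$ with $P(z)=1$. With $T_q$ the Chebyshev polynomial, consider
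\[P(x)=\frac{T_q(1-2x/\Lambda)}{T_q(1-2z/\Lambda)}\prod_{\lambda_i>\Lambda}\frac{\lambda_i-x}{\lambda_i-z}.\]
It vanishes at the eigenvalues above $\Lambda$. On $[0,\Lambda]$ we have $|T_q(1-2x/\Lambda)|\le1$, and the product has modulus at most $(1-t/\Lambda)^{-j}\le e^{2jt/\Lambda}$.

To bound the denominator, write $\sqrt{z/\Lambda}=\sin\vartheta$. Then
$\sinh|\mathrm{Im}\,\vartheta|\ge|\mathrm{Im}\sqrt{z/\Lambda}|\ge\frac1p\sqrt{t/\Lambda}$, so $|\mathrm{Im}\,\vartheta|\ge\frac1{2p}\sqrt{t/\Lambda}$. Hence
\[|T_q(1-2z/\Lambda)|=|\cos2q\vartheta|\ge\sinh\left(\frac qp\sqrt{\frac t\Lambda}\right).\]
Taking $q=O(pj+p\sqrt{\Lambda/t}\log\frac p\xi)$ gives $|P|\le\xi/p$ on the spectrum.
\end{proof}

\subsection{Analysis of $\Est$}\label{ssec:est}

We first note that a subspace of dimension $j\ll k$ can be split off even if it is far from invariant.

\begin{lemma}\label{lem:deflate}
Let $\ma$ be PSD, let $\mP$ be an orthogonal projector of rank $j\le k$, and let $\ma'=(\id-\mP)\ma(\id-\mP)$. Then
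$\norm\ma_k\le\ip\mP\ma+\norm{\ma'}_k\le(1+\frac jk)\norm\ma_k$.
\end{lemma}
\begin{proof}
A top-$k$ eigenspace $S$ of $\ma$ is contained in $\mathrm{range}(\mP)\oplus(\id-\mP)S$, which gives the first inequality. Adjoining the top $k-j$ eigenvectors of $\ma'$ to $\mathrm{range}(\mP)$ gives $\ip\mP\ma+\norm{\ma'}_{k-j}\le\norm\ma_k$. The second inequality follows because $\norm{\ma'}_k-\norm{\ma'}_{k-j}\le\frac jk\norm{\ma'}_k\le\frac jk\norm\ma_k$.
\end{proof}

\begin{algorithm}[ht]
\caption{$\Est(\ma,k,\eps,\delta)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE $j\gets\lceil k^{1/3}\eps^{-2/3}\rceil$, $\eps'\gets c\eps$ for a small constant $c$; define $g$ with $p=\lceil\frac2{\eps'}\log\frac{2d}{\eps'}\rceil$
\STATE $\mv\gets\Power(\ma,j)$, $\mP\gets\mv\mv^\top$, $\beta\gets2k\normop{\mv^\top\ma\mv}$ (if $\beta=0$, return $0$)
\LOOP
\STATE $\mc\gets(\id-\mP)\ma(\id-\mP)+\frac\beta k\id$
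\FOR{each $t=(1+\eps')^i\frac\beta k$ in $[\frac\beta k,\frac{4\beta}k]$}
\STATE $\widehat\Phi(t)\gets$ a $(1\pm\eps')$-approximation of $\Phi(t):=kt+\Tr\mf_t$, for $\mf_t:=(\mc-(1-\eps')t\id)\,g(\mc/t)$
\ENDFOR
\STATE $E\gets\ip\mP\ma+\min_t\widehat\Phi(t)-\beta$
\STATE \textbf{if} $E>\frac\beta4$ \textbf{then return} $E$ \textbf{else} $\beta\gets\frac\beta2$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:est}
Let $\ma$ be PSD and $k^{-1/4}\le\eps\le\frac14$. With probability $1-\delta$, Algorithm~\ref{alg:est} returns a value in $(1\pm\eps)\norm\ma_k$ after $\tO(k^{1/3}\eps^{-2/3})$ products.
\end{theorem}
\begin{proof}
The range of $\eps$ implies $j\ge\eps^{-2}$ and $\frac jk\le2\eps^2\le\frac\eps2$.

\emph{Correctness guarantee.} We maintain $\beta\ge\norm\ma_k$, which holds initially by Fact~\ref{fact:power}. Then $\beta\le\norm\mc_k\le2\beta$ and $\lambda_k(\mc)\in[\frac\beta k,\frac{2\beta}k]$. By \eqref{eq:g}, for all $x\ge0$,
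\[(1-\eps')\left(x-(1+\eps')t\right)_+-\frac{\eps't}d\le(x-(1-\eps')t)\,g(x/t)\le\left(x-(1-\eps')t\right)_+.\]
With Fact~\ref{fact:kf}, the left inequality gives $\Phi(t)\ge(1-2\eps')\norm\mc_k$ for every $t$. The right one gives $\Phi(t)\le\frac{1+\eps'}{1-\eps'}\norm\mc_k$ at a grid point with $\lambda_k(\mc)\le(1-\eps')t\le(1+\eps')\lambda_k(\mc)$. For small enough $c$, Lemma~\ref{lem:deflate} now yields
\[\norm\ma_k-\frac{\eps\beta}{20}\le E\le\left(1+\frac\eps2\right)\norm\ma_k+\frac{\eps\beta}{20}.\]
If $E\le\frac\beta4$, then $\norm\ma_k\le\frac\beta2$ and the invariant is preserved. Otherwise $\norm\ma_k\ge\frac\beta5$, and $E$ is accurate. Initially $\beta\le2k\norm\ma_k$, so there are $O(\log k)$ rounds.

\emph{Complexity guarantee.} Computing $\mv$ and $\ma\mv$ takes $\tO(j)$ products. Since $\lambda_{j+1}(\ma)\le\beta/j$, we have $\normop\mc\le3\beta/j$, and so $\normop{\mf_t}\le4\beta/j\le4\eps^2\beta$. The negative eigenvalues of $\mf_t$ sum to at least $-\eps't$, so its trace norm is at most $\Phi(t)$. Since $\beta\le2\Phi(t)$, we get $\normf{\mf_t}^2\le8\eps^2\Phi(t)^2$.

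By Fact~\ref{fact:trace}, a median of means over $\tO(1)$ Gaussian vectors $\gamma$ therefore estimates all the $\Phi(t)$ at once. The quantity $\gamma^\top\mf_t\gamma$ is determined by $u=h(\mc/t)\gamma$ and $\mc u$. We approximate these by Lemma~\ref{lem:apply}, with $\Lambda=8\beta/j$, no outlying eigenvalues, and inverse-polynomial $\xi$. One Lanczos run per vector serves every $t$, and its length is $\tO(\eps^{-1}\sqrt{k/j})=\tO(k^{1/3}\eps^{-2/3})$.
\end{proof}

\section{Optimizing the norm: $\Pack$}\label{sec:pack}

In this section we prove Theorem~\ref{thm:inf2}. Section~\ref{ssec:div} develops the potential function, and Section~\ref{ssec:pack} analyzes the solver.

\subsection{Multiplicative divergence bound}\label{ssec:div}

Let $f(x):=\int_0^xg(s)\,ds$. Our potential is a smoothing of the minimand in Fact~\ref{fact:kf}:
\[\Psi_k(\ma,t):=kt+t\Tr f(\ma/t).\]

\begin{lemma}\label{lem:psi}
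For PSD $\ma$ and $t>0$, we have $\norm\ma_k\le(1+2\eps)\Psi_k(\ma,t)$. Moreover, if $\Tr g(\ma/t)\ge(1+3\eps)k$, then $\partial_t\Psi_k(\ma,t)\le0$.
\end{lemma}
\begin{proof}
By \eqref{eq:g}, $f(x)\ge(1-\eps)(x-1-\eps)_+$. The first claim follows from Fact~\ref{fact:kf} with $s=(1+\eps)t$. For the second, $xg(x)-f(x)=\int_0^xsg'(s)\,ds\ge(1-\eps)(g(x)-\frac\eps d)$. Summing over the eigenvalues of $\ma/t$,
\[\partial_t\Psi_k(\ma,t)\le k-(1-\eps)\left(\Tr g(\ma/t)-\eps\right)\le k-(1-\eps)(1+2\eps)k\le0.\qedhere\]
\end{proof}

The next bound makes no assumption on $\normop\mb$ or on the shape of the spectrum.

\begin{lemma}\label{lem:div}
If $\mzero\preceq\mb\preceq\eta\ma$, then $\Psi_k(\ma+\mb,t)-\Psi_k(\ma,t)\le e^{4p\eta}\ip{g(\ma/t)}\mb$.
\end{lemma}
\begin{proof}
By scaling and continuity, assume that $t=1$ and $\ma\succ\mzero$. Let $\ma_s=\ma+s\mb$ and $\psi(s)=\ip{g(\ma_s)}\mb$, so that the left side equals $\int_0^1\psi(s)\,ds$. For $x>y>0$, the last part of \eqref{eq:g} and Bernoulli's inequality give
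\[\frac{g(x)-g(y)}{x-y}\le2p\,\frac{g(x)}x\le2p\left(\frac{g(x)}y+\frac{g(y)}x\right).\]
The outer inequality is symmetric in $x$ and $y$, and extends to $x=y$ with $g'(x)$ on the left. In an eigenbasis of $\ma_s$, the Daleckii--Krein formula for the derivative of a matrix function yields
\[\psi'(s)=\sum_{a,b}\frac{g(\lambda_a)-g(\lambda_b)}{\lambda_a-\lambda_b}\,\mb_{ab}^2\le4p\sum_{a,b}\frac{g(\lambda_a)}{\lambda_b}\,\mb_{ab}^2=4p\ip{g(\ma_s)}{\mb\ma_s^{-1}\mb}.\]
Since $\mb\preceq\eta\ma_s$, we have $\mb^{1/2}\ma_s^{-1}\mb^{1/2}\preceq\eta\id$, and hence $\mb\ma_s^{-1}\mb\preceq\eta\mb$. Thus $\psi'\le4p\eta\,\psi$, so $\psi(s)\le e^{4p\eta}\psi(0)$ on $[0,1]$.
\end{proof}

\subsection{Analysis of $\Pack$}\label{ssec:pack}

The matrices $\ma_{i\ell}\in\R^{d\times d}$ may be given explicitly or in factored form. Let $\mathcal T$ be the number of nonzero entries in the input plus $(n+d)r$. We call $\hat x$ an \emph{overestimate} of $x$ if $x\le\hat x\le(1+\eps)x+\eps$.

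\begin{algorithm}[ht]
\caption{$\Pack(\{\ma_{i\ell}\},\{k_\ell\},\eps,\delta)$}\label{alg:pack}
\begin{algorithmic}[1]
\STATE $M\gets\frac{nd}\eps$, $p\gets\lceil\frac2\eps\log\frac{2dr}\eps\rceil$, $\eta\gets\frac\eps{10p}$, $N\gets\lceil\frac1{\eps\eta}\log\frac{nM}\eps\rceil$
\STATE Discard every index $i$ with $\max_\ell\Tr\ma_{i\ell}>M$
\STATE $w_i\gets\frac\eps{nM}$ for all remaining $i$; $t_\ell\gets\frac\eps{k_\ell}$ and $b_\ell\gets2\eps$ for all $\ell\in[r]$
\FOR{$N$ iterations}
\STATE For each $\ell$: while an overestimate of $\Tr g(\cA_\ell(w)/t_\ell)$ exceeds $(1+10\eps)k_\ell$, set $t_\ell\gets(1+\eta)t_\ell$\label{line:t}
\STATE $v_{i\ell}\gets$ an overestimate of $\ip{\my_\ell}{\ma_{i\ell}}$ for all $i,\ell$, where $\my_\ell:=g(\cA_\ell(w)/t_\ell)$
\STATE $G\gets\{i:\sum_\ell\pi_\ell v_{i\ell}\le1+20\eps\}$, where $\pi\in\Delta^r$ has $\pi_\ell\propto e^{pb_\ell}$
\STATE $b_\ell\gets b_\ell+\eta\sum_{i\in G}w_iv_{i\ell}$ for all $\ell$; then $w_i\gets(1+\eta)w_i$ for all $i\in G$\label{line:w}
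\STATE \textbf{if} $\norm w_1\ge1$ \textbf{then return} $w/\norm w_1$
\ENDFOR
\RETURN ``$\OPT>1$''
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pack}
Let $\eps\le\frac1{100}$. With probability $1-\delta$, any vector returned by Algorithm~\ref{alg:pack} has objective value at most $1+30\eps$ in \eqref{eq:pack}, and a vector is returned if $\OPT\le1$. There are $N=O(\eps^{-3}\log^2\frac{ndr}\eps)$ iterations, each $t_\ell$ changes $O(N)$ times in total, and the runtime is $\tO(\mathcal Tk^{1/3}\eps^{-6.5})$.
\end{theorem}
\begin{proof}
We condition on all overestimates being valid. After Line~\ref{line:t} we have $\Tr\my_\ell\le(1+10\eps)k_\ell$, so by Fact~\ref{fact:kf}, every $x\ge0$ supported on the remaining indices with $\norm x_1\le1$ satisfies
\begin{equation}\label{eq:dual}
\sum_ix_iv_{i\ell}\le(1+\eps)(1+10\eps)\norm{\cA_\ell(x)}_{k_\ell}+\eps.
\end{equation}

\emph{Correctness guarantee.} Write $\Psi_\ell$ for $\Psi_{k_\ell}(\cA_\ell(w),t_\ell)$, and let $S:=\frac1p\log\sum_\ell e^{pb_\ell}\ge\max_\ell b_\ell$. We claim that throughout the algorithm
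\begin{equation}\label{eq:inv}
\Psi_\ell\le(1+\eps)b_\ell\ \text{ for all }\ell,\qquad S\le3\eps+(1+22\eps)\norm w_1.
\end{equation}
Initially $\Psi_\ell\le\eps+\Tr\cA_\ell(w)\le2\eps$ and $S\le3\eps$.

When Line~\ref{line:t} raises $t_\ell$, the true trace is at least $(1+7\eps)k_\ell$. By \eqref{eq:g}, it stays above $(1+3\eps)k_\ell$ as $t_\ell$ moves to $(1+\eta)t_\ell$. So $\Psi_\ell$ does not increase, by Lemma~\ref{lem:psi}.

Line~\ref{line:w} adds to $\cA_\ell(w)$ a PSD matrix dominated by $\eta\cA_\ell(w)$. By Lemma~\ref{lem:div}, $\Psi_\ell$ grows by at most $(1+\eps)\Delta b_\ell$, where $\Delta b_\ell$ is the increase in $b_\ell$. Before this line $\norm w_1<1$, so \eqref{eq:inv} and Lemma~\ref{lem:psi} give $\norm{\cA_\ell(w)}_{k_\ell}\le1.3$. Then \eqref{eq:dual} gives $\Delta b_\ell\le2\eta$, and $S$ grows by
\[\frac1p\log\sum_\ell\pi_\ell e^{p\Delta b_\ell}\le e^{2p\eta}\sum_\ell\pi_\ell\Delta b_\ell\le(1+\eps)(1+20\eps)\,\eta\sum_{i\in G}w_i.\]
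Since $\norm w_1$ grows by $\eta\sum_{i\in G}w_i$, this proves \eqref{eq:inv}. By Lemma~\ref{lem:psi}, a returned vector has value at most $(1+2\eps)(1+\eps)(1+25\eps)\le1+30\eps$.

Now suppose $w^*\in\Delta^n$ has value at most $1$. Since $w_i^*\Tr\ma_{i\ell}\le d$, the discarded indices have $w^*$-mass at most $\eps$. By \eqref{eq:dual} and Markov's inequality, the remaining indices outside $G$ have mass at most $\frac{1+13\eps}{1+20\eps}\le1-5\eps$. So $G$ has mass at least $4\eps$. Hence $\sum_iw_i^*\log w_i$, taken over the remaining indices, grows by at least $2\eps\eta$ per iteration. It starts at $-\log\frac{nM}\eps$ or above, and is negative while $\norm w_1<1$. So a vector is returned within $N$ iterations.

\emph{Complexity guarantee.} By \eqref{eq:inv}, $\eps\le k_\ell t_\ell\le2$, so each $t_\ell$ changes $O(\eta^{-1}\log\frac1\eps)=O(N)$ times. Every quantity we overestimate has the form $\Tr(\mh\mb\mh)$, with $\mh=h(\cA_\ell(w)/t_\ell)$ and $\mzero\preceq\mb\preceq M\id$. By Fact~\ref{fact:trace}, it suffices to apply $\mh$ to $\tO(\eps^{-2})$ fresh Gaussian vectors to inverse-polynomial accuracy. The same vectors serve every $i$.

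Let $j=\lceil k_\ell^{1/3}\rceil$ and $\Lambda=4/j\ge2t_\ell$. At most $j$ eigenvalues of $\cA_\ell(w)$ exceed $\Lambda$, so Lemma~\ref{lem:apply} uses $\tO(k_\ell^{1/3}\eps^{-1.5})$ products per vector. One product with each $\cA_\ell(w)$ takes total time $O(\mathcal T)$, as does one quadratic form with each $\ma_{i\ell}$. Multiplying these bounds gives the runtime.
\end{proof}

The value $\min_i\max_\ell\Tr\ma_{i\ell}$ lies between $\OPT$ and $nd\cdot\OPT$. So a binary search with $\tO(1)$ calls to $\Pack$ solves the optimization version of \eqref{eq:pack}.

\section{Lower bound}\label{sec:lower}

Section~\ref{ssec:hard} defines the hard distributions and states that they are indistinguishable. Section~\ref{ssec:round} reduces an arbitrary algorithm to a short program. Section~\ref{ssec:screen} shows that short programs see only low moments, and Section~\ref{ssec:moments} shows that these reveal nothing. We combine the pieces in Section~\ref{ssec:together}.

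Throughout this section $k$ is sufficiently large, $o(1)$ refers to $k\to\infty$, and
\[\sigma:=k^{-3},\qquad\tau:=k^{-7},\qquad R:=\lceil C_0\log k\rceil.\]
Here $C_0$ is a large universal constant. The implicit constants in Sections~\ref{ssec:round} and~\ref{ssec:screen} do not depend on it.

\subsection{Screened matrices}\label{ssec:hard}

Fix nodes $s_0,\dots,s_R\in[-1,1]$ which maximize the absolute value of the Vandermonde determinant. By maximality, their Lagrange basis polynomials satisfy $|L_a|\le1$ on $[-1,1]$.

\begin{definition}[Screened matrix]\label{def:screen}
Let $m\ge R$ be an integer and let $I=[x_0-\rho,x_0+\rho]$, with $\rho>0$. Let $\phi$ be a real polynomial of degree at most $2$, with coefficients in $[-1,1]$, such that
\begin{equation}\label{eq:cover}
\{x\in\mathbb C:|x-x_0|\le2\rho\}\subseteq\{\phi(z):z\in\mathbb C,\ |z|\le1\}.
\end{equation}
For a probability measure $\nu$ on $I$, let $\md_\nu$ be the diagonal matrix with the following entries.
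\begin{enumerate}
\item The \emph{screen}: $\phi(\cot\frac{\pi i}{m^2})$ for each integer $m\le i\le m^2-m$.
\item The \emph{anchors}: $2500m^2R$ copies of $x_0+\rho s_a$ for each $0\le a\le R$.
\item The \emph{hidden entries}: $21k$ independent draws from $\nu$.
\end{enumerate}
We require that $I$ and the screen lie in $[-1,1]$, and that the screen and anchors have at most $k$ entries in total. Thus $m^2\le k$, and the dimension satisfies $21k\le d\le22k$. The \emph{screened matrix} is
\[\ma_\nu:=\mo\md_\nu\mo^\top+\sigma\mz,\]
where $\mo$ is Haar orthogonal, $\mz$ is GOE, and $\md_\nu$, $\mo$, $\mz$ are independent.
\end{definition}

\begin{proposition}\label{prop:hide}
If $\nu_0$ and $\nu_1$ have the same first $R^2$ moments, then the outputs of any $m$-query algorithm on $\ma_{\nu_0}$ and on $\ma_{\nu_1}$ have total variation distance $o(1)$.
\end{proposition}

\subsection{Reduction to short programs}\label{ssec:round}

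Let $\gamma_1,\dots,\gamma_{2m}\sim\mathcal N(0,\id_d)$ be independent. In the \emph{exact game} on $\md$, a referee keeps a list $\mU=(u_1,u_2,\dots)$ of orthonormal vectors, which the player never sees. Round $t\in[m]$ proceeds as follows.
\begin{enumerate}
\item The referee appends $u_{2t-1}$, obtained from $\gamma_{2t-1}$ by a Gram--Schmidt step.
\item The player chooses a unit vector $c_t\in\R^{2t-1}$.
\item The referee appends $u_{2t}$, obtained from $y_t=\md\mU c_t+\sigma\gamma_{2t}$ by a Gram--Schmidt step.
\item The player receives the coordinates $\omega_t=\mU^\top y_t\in\R^{2t}$.
\end{enumerate}

\begin{lemma}\label{lem:exact}
For every $m$-query algorithm there is a randomized player such that, for every $\md$, the player's output has the same law as the algorithm's output on $\mo\md\mo^\top+\sigma\mz$.
\end{lemma}
\begin{proof}
By linearity, we may assume that the queries $v_1,\dots,v_m$ are orthonormal. Let $\mP$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$. The components of the $t^{\text{th}}$ answer along earlier queries are already known, by symmetry of the matrix. Given $\mo$ and the earlier answers, $\mP\mz\mP$ is GOE on the range of $\mP$, so $\mP\mz v_t\sim\mathcal N(0,\mP+v_tv_t^\top)$. The answer can therefore be simulated from the noisy product
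\[\bar y_t=\mo\md\mo^\top v_t+\sigma\bar\gamma_t,\qquad\bar\gamma_t\sim\mathcal N(0,\id)\text{ fresh},\]
by applying $\mP$, adding independent noise along $v_t$, and restoring the known components.

Now consider an algorithm which receives noisy products. Build orthonormal vectors $\bar u_1,\bar u_2,\dots$ by applying Gram--Schmidt to $v_1,\bar y_1,v_2,\bar y_2,\dots$, choosing $\bar u_{2t-1}$ by a fixed rule if $v_t$ is already in the span. Let $u_s=\mo^\top\bar u_s$, and let $c_t$ and $\omega_t$ be the coordinates of $v_t$ and $\bar y_t$ in this basis. We show by induction that, given all these objects up to index $s$, the matrix $\mo$ is Haar subject to $\mo u_i=\bar u_i$ for $i\le s$.

At an odd index $s$, the vector $\bar u_s$ is chosen by the algorithm. So $u_s$ is a uniform unit vector orthogonal to the earlier $u_i$, as in the game. At an even index $s=2t$, we have $\mo^\top\bar y_t=\md\mU c_t+\sigma\mo^\top\bar\gamma_t$, and $\mo^\top\bar\gamma_t$ is standard Gaussian and independent of $\mo$ and the past. So $u_s$ and $\omega_t$ are distributed as in the game. Given them, $\bar u_s=\mo u_s$ is a uniform unit vector orthogonal to the earlier $\bar u_i$. In both cases, the only new information about $\mo$ is that $\mo u_s=\bar u_s$, which completes the induction.

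The player can thus sample each $\bar u_{2t}$ on its own, and recover $\bar y_t$ from $\omega_t$.
\end{proof}

We next make the game discrete. Write $[x]:=\tau\lfloor x/\tau+\upsilon\rfloor$, where $\upsilon$ is a fresh uniform offset in $[0,1]$, and apply this entrywise to vectors. For $\theta\in\R^{2t}$, let $\mathcal L(\theta)$ be the law on $\R^{2t-1}\times(0,\infty)$ whose density at $x$ is proportional to
\[x_{2t}^{\,d-2t}\exp\left(-\frac{\norm{x-\theta}_2^2}{2\sigma^2}\right).\]
In the \emph{rounded game}, the referee keeps a second list $\tU=(\tilde u_1,\tilde u_2,\dots)$, and extends both lists by the following operation.

\begin{quote}
$\Append(y)$: Abort if $\norm y_2>k$, or if $y$ is within distance $\sigma$ of the span of $\tU$. Otherwise write the Gram--Schmidt vector of $y$ as $u_s=\beta_0y+\sum_{i<s}\beta_i\tilde u_i$, and set $\tilde u_s:=[\beta_0]y+\sum_{i<s}[\beta_i]\tilde u_i$.
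\end{quote}

In round $t$, the referee calls $\Append(\gamma_{2t-1})$ and the player chooses $c_t$. The referee then sets $z_t:=\md\tU[c_t]$ and calls $\Append(z_t+\sigma\gamma_{2t})$. Finally, the player receives a fresh sample $\omega_t\sim\mathcal L([\tU^\top z_t])$.

\begin{lemma}\label{lem:round}
Let $\normop\md\le1$. The rounded game aborts with probability $o(1)$, and the player's views in the two games have total variation distance $o(1)$. Until an abort, $\normop{\tU-\mU}\le k^2\tau$, and every rounded number has absolute value at most $k^5$.
\end{lemma}
\begin{proof}
Until an abort, $\frac1k\le\beta_0\le\frac1\sigma$, so $[\beta_0]>0$ and the two lists have the same span. Inductively $\norm{\tilde u_s-u_s}_2\le\tau(k+4m)$, which gives $\normop{\tU-\mU}\le k^2\tau$. Since $\tU$ is then nearly orthonormal, $|\beta_i|\le2k/\sigma$ for all $i$, and $\norm{z_t}_2\le2$. This bounds the rounded numbers. Each appended vector contains fresh Gaussian noise of standard deviation between $\sigma$ and $1$, and the span has codimension at least $20k$. So each call aborts with probability $e^{-\Omega(k)}$.

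To compare the games, we couple the sequences $(u_s)$ and $(\omega_t)$ step by step. Odd steps have the same law in both. For an even step, suppose that $u_{2t}$ is obtained from $y=z_t+\sigma\gamma_{2t}$. Use polar coordinates in the $(d-2t+1)$-dimensional complement of $u_1,\dots,u_{2t-1}$. They show that, given the past and $u_{2t}$, the vector $\mU^\top y$ has law $\mathcal L(\mU^\top z_t)$.

So the rounded step differs from the exact step in two ways. The mean $\md\mU c_t$ is replaced by $z_t$, and the parameter $\mU^\top z_t$ is replaced by $[\tU^\top z_t]$. Each change has length $O(k^2\tau)$. Shifting the mean of $\mathcal N(0,\sigma^2\id)$ by a vector of length $\Delta$ costs Kullback--Leibler divergence $\Delta^2/2\sigma^2$. The same upper bound holds for $\mathcal L(\theta)$, which is an exponential family with natural parameter $\theta/\sigma^2$ and, by the Brascamp--Lieb inequality, covariance at most $\sigma^2\id$. By Pinsker's inequality, each round contributes $O(k^2\tau/\sigma)=O(k^{-2})$ to the distance.
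\end{proof}

\subsection{Analysis of the screen}\label{ssec:screen}

Let $\lambda_i$ denote the $i^{\text{th}}$ diagonal entry of $\md=\md_\nu$, and let $\Gamma_i\in\R^{2m}$ collect the $i^{\text{th}}$ coordinates of $\gamma_1,\dots,\gamma_{2m}$. For a vector polynomial $q\in\R[x]^{2m}$, define
\[\mathrm{ev}(q):=\sum_{s\in[2m]}q_s(\md)\gamma_s,\qquad\text{so that }\mathrm{ev}(q)_i=\ip{q(\lambda_i)}{\Gamma_i}.\]
Every vector $y$, $\tilde u_s$ or $z_t$ in the rounded game equals $\mathrm{ev}(q)$, for a polynomial $q$ determined by the numbers rounded so far. Let $\mathcal Q$ be the set of all polynomials which arise from some choice of these $O(m^2)$ numbers in $\tau\mathbb Z\cap[-k^5,k^5]$. This set is not random, and
\begin{equation}\label{eq:count}
\log|\mathcal Q|=O(m^2\log k).
\end{equation}
Each $q\in\mathcal Q$ has degree at most $m$, and its coefficients have size at most $k^{O(m)}$.

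We first show that a bound on the average of a logarithm over the screen implies a bound on a disc.

\begin{lemma}\label{lem:poly}
Let $m\ge3$ and $a\ge\log m$. Let $Q$ be a real vector polynomial of degree at most $2m$, such that $\log\norm{Q(x)}_2\le am+2m\log(1+|x|)$ for all real $x$, and
\[\sum_{i=m}^{m^2-m}\log^+\norm{Q\left(\cot\frac{\pi i}{m^2}\right)}_2\le am^2.\]
Then $\log\norm{Q(z)}_2\le O(a)$ for all complex $|z|\le1$.
\end{lemma}
\begin{proof}
Let $F(s)=\log^+\norm{Q(\cot\pi s)}_2$ for $s\in(0,1)$. By the growth bound, the integral of $F$ over $(0,\frac1m)\cup(1-\frac1m,1)$ is $O(a)$, and $F=O(am)$ on $[\frac1m,1-\frac1m]$. On the real line $\norm Q_2^2$ is a polynomial of degree at most $4m$, so $F$ has at most $4m$ monotone pieces. Its total variation on the middle interval is therefore $O(am^2)$, and its Riemann sum there with step $m^{-2}$ has error $O(a)$. By the second hypothesis,
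\begin{equation}\label{eq:logint}
\int_\R\frac{\log^+\norm{Q(u)}_2}{\pi(1+u^2)}\,du=\int_0^1F(s)\,ds=O(a).
\end{equation}
For real $x$ and $y\ne0$, the Poisson inequality states that
\[\log^+\norm{Q(x+\mathrm iy)}_2\le\int_\R\frac{|y|\log^+\norm{Q(u)}_2}{\pi((u-x)^2+y^2)}\,du.\]
(The version with $\log$ holds for each linear factor of a scalar polynomial; apply it to $v^*Q$ for a suitable unit vector $v$.) The integral of the kernel $\frac{|y|}{\pi((u-x)^2+y^2)}$ over $(x,y)\in[-2,2]^2$ is $O(\frac1{1+u^2})$. So by \eqref{eq:logint}, the integral of $\log^+\norm Q_2$ over this square is $O(a)$. Finally, $\log\norm Q_2$ is subharmonic. Its value at $z$ is at most its average over the disc of radius $1$ around $z$, and this disc lies in the square.
\end{proof}

\begin{lemma}\label{lem:screen}
There is a universal constant $C_1$ such that, with probability at least $1-\frac1k$, every $q\in\mathcal Q$ with $\norm{\mathrm{ev}(q)}_2\le k$ satisfies $\norm{q(x)}_2\le k^{C_1}$ for all complex $x$ with $|x-x_0|\le2\rho$.
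\end{lemma}
\begin{proof}
For fixed $q$, the coordinates of $\mathrm{ev}(q)$ on the screen are independent centered Gaussians with standard deviations $\norm{q(\lambda_i)}_2$. Therefore
\[\Pr\left[\norm{\mathrm{ev}(q)}_2\le k\right]\le\exp\left(-\sum_{i\in\text{screen}}\log^+\frac{\norm{q(\lambda_i)}_2}k\right).\]
Take a union bound over $\mathcal Q$. By \eqref{eq:count}, with probability at least $1-\frac1k$, every $q\in\mathcal Q$ with $\norm{\mathrm{ev}(q)}_2\le k$ has
\[\sum_{i\in\text{screen}}\log^+\norm{q(\lambda_i)}_2\le\log(k|\mathcal Q|)+m^2\log k=O(m^2\log k).\]
Then $Q=q\circ\phi$ satisfies the hypotheses of Lemma~\ref{lem:poly} with $a=O(\log k)$. The claim follows from \eqref{eq:cover}.
\end{proof}

\subsection{Matching the low moments}\label{ssec:moments}

Define the $2m\times2m$ moment matrices of the entries outside the screen:
\[\mm_j:=\sum_{i\notin\text{screen}}\left(\frac{\lambda_i-x_0}\rho\right)^j\Gamma_i\Gamma_i^\top.\]
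The anchors give these matrices a smooth joint density, which permits a Lindeberg replacement argument.

\begin{lemma}\label{lem:moments}
If $\nu_0$ and $\nu_1$ have the same first $R^2$ moments, then the two laws of $(\mm_0,\dots,\mm_R)$ have total variation distance at most $21k\cdot2^{-R}$.
\end{lemma}
\begin{proof}
By Lagrange interpolation, $(\mm_j)_{j\le R}$ is a linear function of the matrices
\[\mw_a+\sum_{i\text{ hidden}}L_a\left(\frac{\lambda_i-x_0}\rho\right)\Gamma_i\Gamma_i^\top,\qquad0\le a\le R.\]
Here the $\mw_a$ come from the anchors. They are independent Wishart matrices with $n_1R$ degrees of freedom, where $n_1=2500m^2$. Their joint density $\varphi$ is the $R$-fold convolution of $\varphi_1$, the joint density of $R+1$ independent Wishart matrices with $n_1$ degrees of freedom.

Up to a constant, one such matrix $\mw$ has log-density $\frac{n_1-2m-1}2\log\det\mw-\frac12\Tr\mw$. Extended by zero, its density is continuously differentiable. For fixed $\gamma\ne0$, the ratio $X=\norm\gamma_2^2/\gamma^\top\mw^{-1}\gamma$ is chi-squared with $n_2=n_1-2m+1$ degrees of freedom. So the derivative of the log-density in the direction $\gamma\gamma^\top$ is
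\[\frac{\norm\gamma_2^2}2\left(\frac{n_2-2}X-1\right),\quad\text{which has second moment }\frac{\norm\gamma_2^4}{2(n_2-4)}\le\frac{\norm\gamma_2^4}{n_1}.\]
For $s\in[-1,1]$ and the direction $\Delta=(L_a(s)\gamma\gamma^\top)_a$, it follows that $\norm{\partial_\Delta\varphi_1}_{L^1}\le2R\norm\gamma_2^2/\sqrt{n_1}$. Placing one derivative on each factor of the convolution gives $\norm{\partial_\Delta^R\varphi}_{L^1}\le\norm{\partial_\Delta\varphi_1}_{L^1}^R$. By Taylor's theorem,
\[\norm{\varphi(\cdot-\Delta)-\sum_{j<R}\frac{(-\partial_\Delta)^j\varphi}{j!}}_{L^1}\le\left(\frac{2e\norm\gamma_2^2}{50m}\right)^R.\]
For $\gamma\sim\mathcal N(0,\id_{2m})$ we have $\E\norm\gamma_2^{2R}\le(2m+2R)^R\le(4m)^R$, so the right side has expectation at most $2^{-R}$.

The Taylor sum is a polynomial in $s$ of degree less than $R^2$. So it has the same expectation whether $x_0+\rho s$ is drawn from $\nu_0$ or from $\nu_1$. Hence changing the law of one hidden entry costs at most $2^{-R}$ in total variation; adding the other, independent, hidden terms cannot increase this. We conclude by changing the $21k$ entries one at a time.
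\end{proof}

\subsection{Putting it all together}\label{ssec:together}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
By Lemmas~\ref{lem:exact} and~\ref{lem:round}, it suffices to couple the rounded games on $\md_{\nu_0}$ and $\md_{\nu_1}$. Give the two games the same $\Gamma_i$ on the screen. By Lemma~\ref{lem:moments}, we can couple the other entries and their $\Gamma_i$ so that $\mm_0,\dots,\mm_R$ agree with probability $1-o(1)$. Also share the rounding offsets, the player's randomness, and the randomness used to sample each $\omega_t$. We discard the events, of probability $o(1)$, that in either game some $\norm{\gamma_s}_2$ exceeds $k$ or the conclusion of Lemma~\ref{lem:screen} fails. Then $\normf{\mm_j}\le2mk^2\le k^3$ for every $j$.

Suppose that all numbers rounded so far agree, and that neither game has aborted. Then the player has seen the same data, and corresponding vectors in the two games come from the same polynomials. Let $q$ and $q'$ be two of these polynomials. Their vectors have length at most $k$, so Lemma~\ref{lem:screen} and Cauchy's estimates give
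\[q(x)q'(x)^\top=\sum_j\mc_j\left(\frac{x-x_0}\rho\right)^j,\qquad\normf{\mc_j}\le k^{2C_1}2^{-j}.\]
The inner product $\ip{\mathrm{ev}(q)}{\mathrm{ev}(q')}$ equals a contribution from the screen plus $\sum_j\ip{\mc_j}{\mm_j}$. Only the terms with $j>R$ differ between the games. So corresponding inner products differ by at most $\kappa:=2k^{2C_1+3}2^{-R}$.

The next number to be rounded is an entry of $c_t$, one of these inner products, or a coefficient in $\Append(y)$. With $\mg=\tU^\top\tU$ and $b=\tU^\top y$, those coefficients are
\[\beta_0=\left(\norm y_2^2-b^\top\mg^{-1}b\right)^{-1/2},\qquad(\beta_i)_{i\ge1}=-\beta_0\mg^{-1}b.\]
In both games $\normop{\mg^{-1}}\le2$, $\norm b_2\le2k$ and $\beta_0\le k^3$. In every case, then, the two values differ by at most $k^{O(1)}\kappa$. A shared fresh offset rounds them differently with probability at most $k^{O(1)}\kappa/\tau$. There are $O(m^2)$ roundings, so the games diverge with probability at most $k^{O(1)}2^{-R}+o(1)$. The exponent of $k$ does not depend on $C_0$, so this is $o(1)$ once $C_0$ is large enough.
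\end{proof}

It remains to choose two spectra with matching moments and different norms.

\begin{lemma}\label{lem:priors}
Let $K=41R^4$. There are probability measures $\mu_0,\mu_1$ on $[0,K]$ with the same first $R^2$ moments and the following property. If $\mh_b$ is diagonal with $21k$ independent entries drawn from $\mu_b$, then with probability $1-o(1)$, $\norm{\mh_0}_k\le0.11k$ and at least $0.99k$ entries of $\mh_1$ equal $1$.
\end{lemma}
\begin{proof}
Let $a=\frac1{20}$. By Markov's inequality for derivatives, every polynomial $P$ of degree at most $R^2$ satisfies
\[|P(1)-P(a)|\le\frac{2R^4}{K-a}\max_{[a,K]}|P|\le a\max_{[a,K]}|P|.\]
By the Hahn--Banach and Riesz theorems, this functional is represented by a signed measure $\varsigma_+-\varsigma_-$ on $[a,K]$ of total variation at most $a$. Hence the measures $\delta_a+\varsigma_+$ and $\delta_1+\varsigma_-$ agree on all such $P$. Multiply both by $\frac1x$, which leaves each with mass at most $21$. Add atoms at $0$ to make both masses equal to $21$, and normalize to obtain $\mu_0$ and $\mu_1$. Their first $R^2$ moments agree.

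We have $\mu_1(\{1\})\ge\frac1{21}$, which gives the claim about $\mh_1$. The variable $\Tr(\mh_0-a\id)_+$ has mean at most $ak$ and variance at most $Kak$. So it is at most $1.2ak$ with probability $1-o(1)$, and Fact~\ref{fact:kf} gives $\norm{\mh_0}_k\le2.2ak$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k$ be sufficiently large and $d\ge22k$. Suppose an adaptive randomized algorithm returns a value in $(1\pm\eps)\norm\ma_k$ with probability at least $\frac23$, for every $\ma\in\R^{d\times d}$ in one of the following classes. Then its worst-case number of queries is at least the stated bound.
\begin{enumerate}
\item PSD $\ma$, with $k^{-1/4}\le\eps\le\frac14$: the bound is $k^{1/3}\eps^{-2/3}/\log^4k$.
\item $\ma=\mm^2$ for symmetric $\mm$, with queries to $\mm$ and $\eps=\frac14$: the bound is $k^{1/3}/\log^4k$.
\item Symmetric $\ma$, with $\eps=\frac14$: the bound is $k^{1/2}/\log^4k$.
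\end{enumerate}
\end{theorem}
\begin{proof}
Let $m$ be the integer part of the stated bound. We build instances of dimension at most $22k$, which can be padded with zeros. In each case $R\le m\le\sqrt k/\log^4k$, so the screen and anchors have $O(k/\log^6k)$ entries in total. We will use $K=O(\log^4k)$, and the estimates
\[\sum_{i=m}^{m^2-m}\cot^2\frac{\pi i}{m^2}=O(m^3),\qquad\sum_{i=m}^{m^2-m}\left|\cot\frac{\pi i}{m^2}\right|=O(m^2\log m).\]

\emph{Case 1.} Let $\nu_b$ be the law of $(1+4\eps x)/k$ for $x\sim\mu_b$. Set
\[\rho=\frac{2\eps K}k,\qquad x_0=\frac1k+\rho,\qquad\phi(z)=\left(\sqrt{x_0}+2\rho\sqrt k\,z\right)^2.\]
If $|x-x_0|\le2\rho$, then a square root of $x$ with nonnegative real part is within $2\rho/\sqrt{x_0}\le2\rho\sqrt k$ of $\sqrt{x_0}$. This proves \eqref{eq:cover}. The screen and anchors are nonnegative, and their sum is
\[O\left(m^2R^2x_0+\rho^2km^3\right)=O\left(\frac{m^2\log^6k}k+\frac{\eps^2m^3\log^8k}k\right)=o(1).\]
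With probability $1-o(1)$ we have $\normop{\sigma\mz}\le k^{-2}$, in which case the input $\ma=\ma_{\nu_b}+k^{-2}\id$ is PSD.

\emph{Case 2.} Let $\nu_b$ be the law of $\pm\sqrt{(1+x)/k}$, for $x\sim\mu_b$ and an independent uniform sign. Set $x_0=0$, $\rho=\sqrt{(1+K)/k}$ and $\phi(z)=2\rho z$. The squares of the screen and anchors sum to $O(\rho^2m^3+\rho^2m^2R^2)=o(1)$. The input is $\mm=\ma_{\nu_b}$.

\emph{Case 3.} Take $\nu_b$, $\rho$ and $x_0$ as in Case 1, and let $\phi(z)=x_0+2\rho z$. The absolute values of the screen and anchors sum to $O(m^2\log^6k/k)=o(1)$. The input is $\ma=\ma_{\nu_b}$.

In all three cases the requirements of Definition~\ref{def:screen} hold, and $\nu_0$ and $\nu_1$ have the same first $R^2$ moments. Let $\mf$ be the diagonal matrix of absolute values of the screen and anchors, or of their squares in Case 2. With probability $1-o(1)$, $\norm\ma_k$ is within $O(1/k)=o(\eps)$ of
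\[\norm{\mf\oplus\frac{\id+4\eps\mh_b}k}_k=\max_{0\le j\le\dim\mf}\left\{\norm\mf_j+\frac{k-j}k+\frac{4\eps}k\norm{\mh_b}_{k-j}\right\}.\]
Let $\beta=\max_j\{\norm\mf_j+\frac{k-j}k\}$, which is a deterministic number in $[1,1.01]$. Since $\dim\mf=o(k)$, Lemma~\ref{lem:priors} shows that with probability $1-o(1)$,
\[\norm\ma_k\le\beta+0.5\eps\ \text{ if }b=0,\qquad\norm\ma_k\ge\beta+3.9\eps\ \text{ if }b=1.\]
For $\eps\le\frac14$ we have $(1+\eps)(\beta+0.5\eps)<(1-\eps)(\beta+3.9\eps)$. So an estimator with $m$ queries would determine $b$ with probability at least $\frac23-o(1)$, contradicting Proposition~\ref{prop:hide}.
\end{proof}

\begin{remark}
The hard instances are necessarily far from flat. Suppose that $\normop\ma=O(\norm\ma_k/k)$, which is the regime in which \cite{DKK20} run their multiplicative weights procedure. Then we may skip the deflation and take $\Lambda=O(t)$ in Lemma~\ref{lem:apply}, so $\tO(1)$ products suffice for constant $\eps$. The polynomial cost of the Ky Fan norm thus comes from the imbalance among the top eigenvalues, and not from their number.
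\end{remark}

\begin{thebibliography}{MMMW21}
\small
\bibitem[AL86]{AL86} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik}, 48, 1986.
\bibitem[ALO16]{ALO16} Z.~Allen-Zhu, Y.~T.~Lee, and L.~Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. \emph{SODA}, 2016.
\bibitem[BCW22]{BCW22} A.~Bakshi, K.~L.~Clarkson, and D.~P.~Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. \emph{STOC}, 2022.
\bibitem[BHSW20]{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[BJM+24]{BJM24} R.~Bhattacharjee, R.~Jayaram, C.~Musco, C.~Musco, and A.~Ray. Improved spectral density estimation via explicit and implicit deflation. arXiv:2410.21690, 2024.
\bibitem[BN23]{BN23} A.~Bakshi and S.~Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. \emph{FOCS}, 2023.
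\bibitem[CdL+23]{CDL23} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
\bibitem[CMY20]{CMY20} Y.~Cherapanamjeri, S.~Mohanty, and M.~Yau. List decodable mean estimation in nearly linear time. \emph{FOCS}, 2020.
\bibitem[DKK+20]{DKK20} I.~Diakonikolas, D.~M.~Kane, D.~Kongsgaard, J.~Li, and K.~Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973, 2020.
\bibitem[DKK+22]{DKK22} I.~Diakonikolas, D.~M.~Kane, D.~Kongsgaard, J.~Li, and K.~Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. \emph{STOC}, 2022.
\bibitem[DKLP23]{DKLP23} I.~Diakonikolas, D.~M.~Kane, J.~C.~H.~Lee, and T.~Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.
\bibitem[JLT20]{JLT20} A.~Jambulapati, J.~Li, and K.~Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. \emph{NeurIPS}, 2020.
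\bibitem[KMS24]{KMS24} T.~Kesselheim, M.~Molinaro, and S.~Singla. Supermodular approximation of norms and applications. \emph{STOC}, 2024.
\bibitem[Koo88]{Koo88} P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem[Lin23]{Lin23} M.~Lindsey. Fast randomized entropically regularized semidefinite programming. arXiv preprint, 2023.
\bibitem[MM15]{MM15} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{NeurIPS}, 2015.
\bibitem[MMMW21]{MMMW21} R.~A.~Meyer, C.~Musco, C.~Musco, and D.~P.~Woodruff. Hutch++: Optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem[MNS+18]{MNS18} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, and D.~P.~Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. \emph{ITCS}, 2018. arXiv:1704.04163.
\bibitem[PTZ16]{PTZ16} R.~Peng, K.~Tangwongsan, and P.~Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135, 2016.
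\bibitem[SER18]{SER18} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem[SW09]{SW09} D.~A.~Spielman and J.~Woo. A note on preconditioning by low-stretch spanning trees. arXiv preprint, 2009.
\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6), 2016.
\bibitem[You01]{You01} N.~E.~Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS}, 2001.
\end{thebibliography}

\end{document}
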